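# When Can Triangulated Causal Models Agree and Be Wrong? A Propensity Score Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangulation treats agreement between causal analyses as evidence that they are right, although analyses can also share a bias. We show that the observed data can rule out a shared bias. Suppose some units enter each treatment arm for haphazard reasons, at rates that avoid a Lebesgue null set, and let the outcome lie in $[0,1]$. If a backdoor functional agrees with another backdoor or frontdoor functional, their error is at most the mass that the distributions of their two propensity scores have in common. This bound is sharp. It needs no causal graph, no faithfulness, no anchor variable, and no premise that some candidate is correct. We give related criteria for instrumental variables, misspecified regressions, proximal estimands, and general sum-product formulas. We also bound the error under approximate agreement, uniformly over causal models. In the backdoor, frontdoor and instrument setting of Bhattacharya, Ocelli and Westling (2026), any two functionals that agree are generically both correct.

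## 1 Introduction

An analyst who is unsure of the causal model can estimate the effect under several models and compare the answers. Agreement is considered persuasive when the analyses have unrelated sources of bias (Lawlor et al., 2016). Whether they do is normally left to subject knowledge, since the sources of bias are unobserved.

Bhattacharya et al. (2026) avoid this judgment. They attach a diagnostic $\beta_k$ to each candidate functional $\psi_k$ and favor candidates whose diagnostics are near zero. Their diagnostics use a known cause of treatment, called an anchor, and are justified by faithfulness. They prefer this to voting, in part because several candidates may fail in similar ways.

This raises a question about the candidates themselves. When can they agree and be wrong, and can the analyst tell from the data? We find that the answer depends on their propensity scores. As a consequence, a small feature of that paper's setup turns out to be decisive: its frontdoor functional adjusts for the anchor, while its backdoor functional does not.

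**Contributions.** First, we give a sharp, observable bound on the error that agreeing backdoor and frontdoor functionals can share (Theorem 1). Second, we give conditions under which agreement certifies instrumental variable (IV), regression and proximal functionals (Theorems 2 and 3). Third, we derive confidence sets from approximate agreement (Theorem 4). Finally, in almost every discrete hidden variable model, we show that a wrong backdoor functional can agree with a sum-product formula only if the two use the same propensity score (Theorem 5).

**Related work.** The closest result is due to Pearl and Paz (2014). In a given graph, two sets of nondescendants of treatment always give the same adjusted estimand exactly when both are admissible or they contain the same Markov boundary of treatment. For two backdoor functionals, Theorem 5 is essentially their result. We go beyond it by comparing different identification strategies, dispensing with the graph, and bounding the error.

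Lu and White (2014) and Oster (2019) study the stability of linear regression coefficients across specifications. Parente and Santos Silva (2012) and García Meixide and Ríos Insua (2026) explain why agreement need not imply validity. Voting methods assume a plurality condition (Guo et al., 2018), and Yang et al. (2026) assume that one candidate is correct. Entner et al. (2013) and Bhattacharya and Nabi (2022) certify individual models from independence constraints under faithfulness.

Three of our ideas are borrowed. Requiring an equality to survive changes of parameters follows Pearl's (2009) notion of stability. The null set argument follows Meek (1995). Perturbing an arbitrary instance at random follows smoothed analysis (Spielman and Teng, 2004).

## 2 Preliminaries

Let $C$ be a vector of pre-treatment covariates, $A$ a binary treatment, $M$ a finite-valued post-treatment vector, and $Y\in[0,1]$ an outcome. A *causal law* is any joint distribution of
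$$(C,\ A,\ M(0),\ M(1),\ Y(0),\ Y(1)).$$
The observed law $P$ is that of $(C,A,M(A),Y(A))$, and the target is $\theta=E[Y(1)-Y(0)]$. No independence is assumed.

For a subvector $W$ of $C$ and a binary covariate $Z$ outside $W$, the backdoor, frontdoor and IV functionals are
$$\psi^{\rm bd}=E\{E[Y\mid A=1,W]-E[Y\mid A=0,W]\},$$
$$\psi^{\rm fd}=E\Big\{\sum_m\big[P(m\mid A=1,W)-P(m\mid A=0,W)\big]\sum_aP(a\mid W)\,E[Y\mid a,m,W]\Big\},$$
$$\psi^{\rm iv}=\frac{E[hY]}{E[hA]},\qquad h=\frac{2Z-1}{P(Z\mid W)}.$$
Each candidate $\psi_k$ may use its own covariates $W_k$, mediators and instrument. Its propensity score is $e_k=P(A=1\mid W_k)$. We assume that each candidate is well defined at $P$: its conditioning events have positive probability given $W_k$, and $E[hA]\ne0$ for an IV functional. We call it *correct* if it equals $\theta$.

**Overrides.** Let $X\in\mathbb R^p$ be a bounded function of $C$. The main case has $X$ empty. For $\gamma=(u_0,\xi_0,u_1,\xi_1)\in\mathbb R^{2p+2}$, put
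$$s_a=\exp(u_a+\xi_a^\top X),\qquad N=1+s_0+s_1 .$$
Independently of everything else given $X$, a unit keeps its treatment with probability $1/N$ and is placed in arm $a$ with probability $s_a/N$. It therefore ends in arm $a$ with probability
$$\pi_a=\frac{\mathbb I(A=a)+s_a}{N}.\tag{1}$$
Overrides represent haphazard assignment, such as a supply shortage or a clerical error. They leave $\theta$ unchanged. Write $P_\gamma$ for the resulting observed law, or $P_s$ when $X$ is empty. The law $P$ corresponds to $s_0=s_1=0$.

Two functionals *agree stably* if they are equal at every $P_\gamma$ at which both are defined.

**Lemma 1.** *For every causal law, two functionals of the types above either agree stably or agree only on a Lebesgue null set of $\gamma$.*

The proof is in Appendix A. Our working assumption is that the data come from a single $P_\gamma$, with $\gamma$ outside this null set. The analyst neither performs the overrides nor knows their rates, and the rates may be arbitrarily small. With $X$ empty, only two numbers must be generic. Everything else may be chosen by an adversary.

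## 3 Motivating Scenarios

**Scenario 1. Can backdoor and frontdoor share a bias?** Take the graph $Z\to A\to M\to Y$ with a hidden common cause of $A$ and $M$, and adjust for nothing. Here $Y$ is independent of $A$ given $M$, so
$$\psi^{\rm fd}=E[Y\mid A=1]-E[Y\mid A=0]=\psi^{\rm bd}.$$
The two functionals agree for all parameter values, and both are generically wrong. Using different identification strategies does not by itself prevent a false consensus.

**Scenario 2. What changes if one analysis adds a covariate?** Suppose $X$ is a function of $W$. Let $e=P(A=1\mid W)$ and $c_a=\operatorname{Cov}(A,Y(a)\mid W)$. By (1), the mean outcome of the treated given $W$ under $P_\gamma$ is
$$\frac{E[AY(1)\mid W]+s_1E[Y(1)\mid W]}{e+s_1}=E[Y(1)\mid W]+\frac{c_1}{e+s_1}.$$
The same calculation for the controls gives
$$\psi^{\rm bd}(P_\gamma)-\theta=E\left[\frac{c_1}{e+s_1}+\frac{c_0}{1-e+s_0}\right].\tag{2}$$

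Now let $X$ be empty. Suppose the unadjusted propensity score is $1/2$, and adjusting for $Z$ splits it into $1/4$ and $3/4$. The two biases in the treated arm have the forms
$$\frac{r}{1/2+s_1}\qquad\text{and}\qquad\frac{r'}{1/4+s_1}+\frac{r''}{3/4+s_1}.$$
Their poles differ. Unless $r=r'=r''=0$, they coincide at no more than two values of $s_1$. Hidden variables determine the numerators, but the poles are observable.

## 4 New Agreement Criterion

### 4.1 Backdoor and frontdoor functionals

Suppose $X$ is a function of each $W_k$, and let $\lambda_k$ be the distribution of $(X,e_k)$. Define the *common mass* $\Omega$ as the total mass of $\lambda_1\wedge\dots\wedge\lambda_K$, the largest measure below every $\lambda_k$. For two candidates, $\Omega$ is one minus the total variation distance.

Overrides apply the same injective map $(x,v)\mapsto(x,(v+s_1)/N)$ to every $\lambda_k$. Hence $\Omega$ is the same at $P$ and at every $P_\gamma$, and can be computed from the law that is actually observed.

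**Theorem 1.** *Let $\psi_1$ be a backdoor functional, and let $\psi_2,\dots,\psi_K$ be backdoor or frontdoor functionals.*

*(a) If they all agree stably, then at $P$ and at every $P_\gamma$,*
$$|\psi_1-\theta|\le\Omega .$$

*(b) Let $K=2$, and fix any pair $\lambda_1,\lambda_2$ that can occur. Some causal law with these distributions has two backdoor functionals that agree stably and have error exactly $\Omega$ at $P$. If $\psi_2$ is a frontdoor functional, the error can be arbitrarily close to $\Omega$.*

The proof is in Appendix B. Thus, given $\lambda_1$ and $\lambda_2$, **stable agreement guarantees correctness if and only if the two distributions are mutually singular.** Scenario 1 has $\Omega=1$, and Scenario 2 has $\Omega=0$.

With discrete covariates and $X$ empty, the condition is that the two propensity scores share no value. With continuous nested sets $W_1\subset W_2$, take $X$ to be a bounded one-to-one function of $W_1$. Then $\Omega=P(e_1=e_2)$, which is zero whenever the added covariates almost surely move the score.

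One candidate must be a backdoor functional. If two proposed mediators are independent noise, both frontdoor functionals vanish, whatever their covariates and whatever $\theta$ is.

### 4.2 Instrumental variables

Agreement with an IV functional needs no condition on propensity scores.

**Theorem 2.** *Let $\psi_1$ be an IV functional that agrees stably with $\psi_2$. In each of the following cases, $\psi_1$ is correct at $P$ and at every $P_\gamma$ where it is defined.*

*(a) $X$ is empty, and $\psi_2$ is a backdoor functional.*

*(b) $C$ is finite-valued, $X$ lists the indicators of its values, and $\psi_2$ is a backdoor functional, a frontdoor functional, or an IV functional whose weight $h_2$ is not proportional to $h_1$.*

The proof is in Appendix C. Exclusion, instrument independence and effect homogeneity are not assumed. The conclusion concerns the average causal effect, not only the effect among compliers.

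For the frontdoor case, constant override rates would not suffice. A valid instrument whose compliers have no effect agrees stably, at zero, with a frontdoor functional whose mediator is noise.

### 4.3 Regression and proximal functionals

For fitted linear models, eigenvalues play the role of propensity scores. Let $f(C)$ and $g(C)$ be square-integrable vectors of equal length, where the first entry of $g$ is $1$. Assume that
$$G=E[gf^\top]\quad\text{and}\quad G_a=E[\mathbb I(A=a)gf^\top],\quad a=0,1,$$
are invertible. Define the *moment functional*
$$\psi=E[f]^\top(\eta_1-\eta_0),\qquad \eta_a=G_a^{-1}E[\mathbb I(A=a)gY].$$
With $f=g$, this is least squares adjustment within each arm. With indicators of two discrete pre-treatment proxies, it is the proximal formula of Miao et al. (2018).

Its *spectrum* is the set of eigenvalues of $G^{-1}G_1$. With $X$ empty, overrides move these eigenvalues by the same map as propensity scores. The functional is rational in $s$, so Lemma 1 covers it too.

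**Theorem 3.** *Let $X$ be empty, and let $\psi_1$ be a moment functional with spectrum $S$. Suppose it agrees stably with one of the following:*

- *a moment functional whose spectrum is disjoint from $S$;*
- *a backdoor or frontdoor functional with $P(e_2\in S)=0$;*
- *an IV functional.*

*Then $\psi_1$ is correct at $P$ and at every $P_s$ where it is defined.*

The proof is in Appendix D. The regressions need not be correctly specified. Agreement certifies the estimand against confounding and misspecification together.

### 4.4 Inference procedure

Samples establish only approximate agreement. Let $X$ be empty, let $\psi_1$ be a backdoor functional, and let $\psi_2$ be a backdoor or frontdoor functional. Suppose $W_1$, $W_2$ and the mediator take $n_1$, $n_2$ and $n_M$ values, with $n_M=0$ in the backdoor case. Put
$$d=n_1+n_2(n_M+1)+1.$$
At an observed law, let $\Delta$ be the smallest distance from a value of $e_1$ to a value of $e_2$, to $0$, or to $1$.

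**Theorem 4.** *Fix a causal law and $\delta\in(0,1)$. Outside a set of $(s_0,s_1)\in(0,1]^2$ of area at most $\delta$, the following holds at $P_s$ whenever $\Delta>0$:*
$$|\psi_1-\theta|\le\Lambda\,|\psi_1-\psi_2|,\qquad \Lambda=(200/\delta)^{2d}\Delta^{-d}.$$

The proof is in Appendix E. The constant is large, but it is observable and does not depend on the hidden variables. It gives the following procedure.

> **Confidence Set from Agreement**
>
> 1. For each of the $J$ cells of $(W_1,W_2,A,M)$, compute the sample means of $\mathbb I(\text{cell})$ and $Y\,\mathbb I(\text{cell})$.
> 2. Retain all laws whose corresponding means are within $\sqrt{\log(4J/\alpha)/(2n)}$ of these.
> 3. Report the union of $\psi_1\pm\Lambda|\psi_1-\psi_2|$ over the retained laws. Use $[-1,1]$ where this expression is undefined.

Suppose $s$ is drawn once from a density bounded by $B$ on $(0,1]^2$, and $n$ independent observations are then drawn from $P_s$. By Hoeffding's inequality and Theorem 4, coverage is at least $1-\alpha-B\delta$, for every $n$ and every causal law.

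If the functionals agree at $P_s$ and $\Delta>0$, the set has diameter $O_P(n^{-1/2})$. This follows because the functionals are locally Lipschitz and $\Delta$ is continuous. Coverage is averaged over $s$, so it does not conflict with the impossibility results of Robins et al. (2003).

## 5 Applying the Criterion in Practice

### 5.1 Hidden variable DAGs

Consider a DAG on finitely many finite-valued variables, some hidden, in which $C$ contains no descendant of $A$. If $X$ is a function of parents of $A$, overrides only change the probability table of $A$. Our functionals are rational in the tables. So, for almost every choice of tables, agreement implies stable agreement. In this setting, Theorems 1–3 need only the usual assumption of generic parameters.

More is true here. A *sum-product formula* is any real polynomial in conditional probabilities $P(S=x\mid T=t)$ of observed variables. Backdoor and frontdoor formulas are examples.

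**Theorem 5.** *Let $\psi_1$ be the backdoor functional with covariates $W$, and let $\psi_2$ be any sum-product formula. For almost every choice of tables, $\psi_1=\psi_2\ne\theta$ implies*
$$P(A=1\mid W)=P(A=1\mid T\cap C)$$
*for some conditioning set $T$ of $\psi_2$ that contains $A$.*

The proof is in Appendix F. The condition can be checked without knowing the graph.

For example, take $Z\to A\to M\to Y$ together with $Z\to Y$. The direct edge generically defeats both the backdoor and the frontdoor anchor diagnostics. Yet backdoor adjustment for $Z$ agrees with the unadjusted frontdoor formula. Their propensity scores differ, so this agreement certifies both.

### 5.2 Backdoor, frontdoor, and IV

We return to the three candidates of Bhattacharya et al. (2026, Proposition 2). Write $C=(Z,L)$. Their backdoor and IV functionals adjust for $L$, while their frontdoor functional adjusts for $(Z,L)$.

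**Proposition 1.** *Let $C$ be finite-valued, and let $X$ list the indicators of its values. For every causal law and almost every $\gamma$, any two of these three functionals that agree at $P_\gamma$ are correct there.*

The proof is in Appendix G. The result does not use Verma faithfulness or any restriction on hidden causes of the mediator. By Scenario 1, it becomes false if $Z$ is dropped from the frontdoor covariates.

For any pair whose agreement certifies correctness, $\beta_{jk}=\psi_j-\psi_k$ is a valid diagnostic for weighted triangulation. If every pair in a collection has this property, then generically no wrong value occurs twice. Two correct candidates then form a plurality, however many of the others are wrong.

## 6 Discussion and Conclusion

Triangulation asks for analyses with unrelated sources of bias. For the functionals studied here, that requirement has an observable form. The bias of a backdoor functional decomposes over the values of its propensity score. Another backdoor or frontdoor functional can stably reproduce only the components at values that its own score also takes.

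The approach has limits. It gives a certificate when two candidates are correct, whereas an anchor diagnostic can succeed with one. Generic override rates are an assumption. In particular, logistic treatment models are not closed under overrides, so our results apply to their perturbations rather than to almost all of their coefficients.

Theorem 1 is sharp given the two propensity distributions, but other features of the observed law may tighten it. The constant in Theorem 4 establishes uniformity and is too large for routine use. Reducing it, and evaluating the method numerically, remain open.

## References

- Bhattacharya, R. and Nabi, R. (2022). On testability of the front-door model via Verma constraints. *UAI*.
- Bhattacharya, R., Ocelli, I. and Westling, T. (2026). Robust weighted triangulation of causal effects under model uncertainty. *UAI*; arXiv:2603.01119.
- Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.
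- Entner, D., Hoyer, P. and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- García Meixide, C. and Ríos Insua, D. (2026). Identification multiplicity across study designs. arXiv:2611.29908.
- Guo, Z., Kang, H., Cai, T. T. and Small, D. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *JRSS B*.
- Lawlor, D., Tilling, K. and Davey Smith, G. (2016). Triangulation in aetiological epidemiology. *International Journal of Epidemiology*.
- Lu, X. and White, H. (2014). Robustness checks and robustness tests in applied economics. *Journal of Econometrics*.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
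- Oster, E. (2019). Unobservable selection and coefficient stability. *Journal of Business & Economic Statistics*.
- Parente, P. and Santos Silva, J. (2012). A cautionary note on tests of overidentifying restrictions. *Economics Letters*.
- Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.
- Pearl, J. and Paz, A. (2014). Confounding equivalence in causal inference. *Journal of Causal Inference*.
- Robins, J., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika*.
- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *Journal of the ACM*.
- Yang, J., Bhattacharya, R., Bai, H. and Westling, T. (2026). Robust and adaptive causal inference under model uncertainty. arXiv:2612.37937.

# Supplementary Material

## A Proof of Lemma 1

Since $X$ is bounded, $\mathbb R^{2p+2}$ has a complex neighborhood on which $|\arg s_a|\le\pi/8$. On it, $|\arg\pi_a|\le\pi/4$ and $|\pi_a|\le2$.

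Under $P_\gamma$, each factor in the backdoor and frontdoor functionals is either $E[\pi_a\mid W]$ or a ratio
$$\frac{E[\pi_aIV\mid W]}{E[\pi_aI\mid W]},$$
where $I$ is $1$ or $\mathbb I(M(a)=m)$, and $V\in[0,1]$. The denominator has real part at least $E[|\pi_a|I\mid W]/\sqrt2$, which is positive. So the ratio is holomorphic and bounded by $\sqrt2$. Integrating over $W$ shows that both functionals are real analytic in $\gamma$.

Since $E|h|=2$, the IV numerator and denominator are also real analytic. The denominator is not identically zero, because it tends to $E[hA]$ as $u_0,u_1\to-\infty$.

After clearing denominators, agreement is the vanishing of a real analytic function on $\mathbb R^{2p+2}$. Such a function is identically zero or has a null zero set. ∎

## B Proof of Theorem 1

### B.1 A uniqueness lemma

**Lemma 2.** *Let $\sigma$ be a finite signed measure on $\mathbb R^p\times(0,1)$. If*
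$$\int\frac{v}{v+\exp(u+\xi^\top x)}\,d\sigma(x,v)$$
*is constant in $(u,\xi)$, then $\sigma=0$.*

*Proof.* Letting $u\to\infty$ shows that the constant is zero. The integrand equals $\operatorname{expit}(\log v-\xi^\top x-u)$. Let $\nu_\xi$ be the image of $\sigma$ under $\log v-\xi^\top x$. Differentiating in $u$ shows that the convolution of $\nu_\xi$ with the logistic density is zero. That density has Fourier transform $\pi\omega/\sinh(\pi\omega)$, which has no real zeros. Hence $\nu_\xi=0$.

In the coordinates $(x,\log v)$, the Fourier transform of $\sigma$ therefore vanishes at all points $(-\omega\xi,\omega)$. These points are dense and the transform is continuous, so $\sigma=0$. ∎

### B.2 The upper bound

For a backdoor candidate $k$, define signed measures by
$$\sigma_{k,1}(H)=E\Big[\frac{c_1}{e_k}\,\mathbb I\{(X,e_k)\in H\}\Big],\qquad \sigma_{k,0}(H)=E\Big[\frac{c_0}{1-e_k}\,\mathbb I\{(X,e_k)\in H\}\Big].$$
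Any $V\in[0,1]$ satisfies $|\operatorname{Cov}(A,V\mid W_k)|\le e_k(1-e_k)$. Therefore
$$|\sigma_{k,1}|\le(1-v)\lambda_k,\qquad|\sigma_{k,0}|\le v\lambda_k.\tag{3}$$
Equation (2) reads $\psi_k(P_\gamma)=\theta+R_{k,1}+R_{k,0}$, where
$$R_{k,1}=\int\frac{v}{v+s_1}\,d\sigma_{k,1},\qquad R_{k,0}=\int\frac{1-v}{1-v+s_0}\,d\sigma_{k,0}.\tag{4}$$

For a frontdoor candidate $k$, put
$$q_a(m)=P(M(a)=m\mid W_k),\qquad \bar y_a(m)=E[Y(a)\mid M(a)=m,W_k].$$
By (1),
$$P_\gamma(m\mid A=1,W_k)=q_1(m)+\frac{\operatorname{Cov}(A,\mathbb I\{M(1)=m\}\mid W_k)}{e_k+s_1}.$$
Let $u_0\to\infty$. The display is unchanged, while
$$P_\gamma(A=0\mid W_k)\to1,\qquad P_\gamma(m\mid A=0,W_k)\to q_0(m),$$
$$E_\gamma[Y\mid A=0,m,W_k]\to\bar y_0(m).$$
Bounded convergence gives
$$\psi_k(P_\gamma)\to E\Big[\sum_m\{q_1(m)-q_0(m)\}\bar y_0(m)\Big]+E\left[\frac{\operatorname{Cov}(A,\bar y_0(M(1))\mid W_k)}{e_k+s_1}\right].$$
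Likewise, the limit as $u_1\to\infty$ is a constant plus
$$E\left[\frac{\operatorname{Cov}(A,\bar y_1(M(0))\mid W_k)}{1-e_k+s_0}\right].$$
For this candidate, define $\sigma_{k,a}$ and $R_{k,a}$ as before, with $\bar y_{1-a}(M(a))$ in place of $Y(a)$. This variable lies in $[0,1]$, so (3) still holds.

For both types of candidate and both arms, we have shown that
$$\lim_{u_{1-a}\to\infty}\psi_k(P_\gamma)=\text{constant}+R_{k,a}.\tag{5}$$
Under stable agreement, $R_{1,a}-R_{k,a}$ is thus constant in $(u_a,\xi_a)$. Apply Lemma 2, using $1-v$ in place of $v$ when $a=0$. It gives $\sigma_{1,a}=\sigma_{k,a}$ for every $k$.

Let $\lambda=\lambda_1\wedge\dots\wedge\lambda_K$. By (3), $|\sigma_{1,1}|\le(1-v)\lambda$ and $|\sigma_{1,0}|\le v\lambda$. The integrands in (4) lie in $[0,1]$, including at $s=0$. Hence
$$|\psi_1-\theta|\le\int(1-v)\,d\lambda+\int v\,d\lambda=\Omega.$$

### B.3 Sharpness

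Put $\lambda=\lambda_1\wedge\lambda_2$. We build the law on two events, labeled by a covariate $D$.

- On $D=1$, which has probability $\Omega$, distribute $(X,V)$ according to $\lambda$. Set $V_1=V_2=V$ and draw $A\sim\mathrm{Bern}(V)$.
- On $D=0$, distribute $(X,V_k)$ according to $\lambda_k-\lambda$ and draw $A\sim\mathrm{Bern}(V_k)$, for each $k$.

The second prescription is consistent. The measures $\lambda_1,\lambda_2$ have the same $X$-marginal, and so do $v\lambda_1,v\lambda_2$, since they arise from one law of $(X,A)$. Subtracting $\lambda$ preserves both equalities. The two prescriptions therefore give the same law of $(X,A)$, and we take $V_1,V_2$ independent given $(X,A)$.

Let $W_k=(X,D,V_k)$. Then $e_k=V_k$, and $(X,e_k)$ has law $\lambda_k$. Set $Y(0)=Y(1)=DA$, where $A$ is the treatment before any override. Then $\theta=0$, and $c_0=c_1=DV(1-V)$ for both candidates. By (2), the backdoor functionals agree stably and equal $E[D]=\Omega$ at $P$.

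For the frontdoor case, flip $DA$ independently with probability $\epsilon$, and let $M(0),M(1),Y(0),Y(1)$ all equal the result. Positivity holds, and $E_\gamma[Y\mid a,m,W_2]=m$. So the frontdoor functional equals the backdoor functional for $W_2$. Agreement remains stable, and the error at $P$ is $(1-2\epsilon)\Omega$. ∎

## C Proof of Theorem 2

**(a)** Since $E[h]=0$, equation (1) gives
$$\psi^{\rm iv}(P_s)=\frac{E[hY]+s_0E[hY(0)]+s_1E[hY(1)]}{E[hA]}.\tag{6}$$
This is affine in $s$. By (2) and stable agreement, it tends to $\theta$ whenever $\min(s_0,s_1)\to\infty$. An affine function with this property is identically $\theta$.

**(b)** Use the parameters $t_a(c)=s_a(c)/N(c)$. They range over a product $\mathcal T$ of open triangles. The IV numerator $U_1(t)$ and denominator $V_1(t)$ are affine in $t$.

The closure of $\mathcal T$ contains the rule that assigns treatment $Z$ to everyone, where $V_1=1$. It also contains the rule that assigns $1-Z$, where $V_1=-1$. So the hyperplane $V_1=0$ meets $\mathcal T$.

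We claim that $U_1=\kappa V_1$ for a constant $\kappa$.

- If $\psi_2$ is a backdoor or frontdoor functional, then $|\psi_2|\le1$. Thus $|U_1|\le|V_1|$ on $\mathcal T$. So $U_1$ vanishes on an open piece of that hyperplane, which proves the claim.
- If $\psi_2=U_2/V_2$ is an IV functional, then $U_1V_2=U_2V_1$ as polynomials. When everyone is overridden, $V_k=E[h_kt_1(C)]$, so $V_1$ and $V_2$ are not proportional. Hence $V_1$ divides $U_1$, which proves the claim.

Let $\tau(C)=E[Y(1)-Y(0)\mid C]$. When everyone is overridden, the identity $U_1=\kappa V_1$ reads
$$E[h_1Y(0)]+E[h_1t_1(C)\tau(C)]=\kappa E[h_1t_1(C)].$$
Compare the coefficients of each $t_1(c)$. Since $h_1$ never vanishes, $\tau(C)=\kappa$ almost surely. Therefore $\theta=\kappa=\psi_1$. ∎

## D Proof of Theorem 3

Let $\eta_a^*=G^{-1}E[gY(a)]$. The first entry of $g$ is $1$, so $E[f]^\top\eta_a^*=E[Y(a)]$. By (1),
$$\eta_a(P_s)-\eta_a^*=(G_a+s_aG)^{-1}\big\{E[\mathbb I(A=a)gY]-G_a\eta_a^*\big\}.$$
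Hence $\psi_1(P_s)=\theta+F_1(s_1)+F_0(s_0)$, where each $F_a$ is rational and vanishes at infinity. The poles of $F_1$ lie in $-S$, and those of $F_0$ lie in $S-1$. We show that $F_1=0$. The argument for $F_0$ is symmetric.

Let $s_0\to\infty$ in the agreement identity.

- If $\psi_2$ is a moment functional, then $F_1$ equals a rational function with no poles in $-S$.
- If $\psi_2$ is an IV functional, then (6) shows that $F_1$ is affine.
- Otherwise, (5) gives $F_1(z)=\text{constant}+\int v/(v+z)\,d\sigma_{2,1}(v)$ for all large $z>0$. By analytic continuation, this holds off $[-1,0]$, so $F_1$ has no poles there. For $v_0\in S\cap[0,1]$, dominated convergence gives
$$\lim_{y\downarrow0}\,iy\,F_1(-v_0+iy)=v_0\,\sigma_{2,1}(\{v_0\}).$$
This is zero by (3) and $P(e_2\in S)=0$. So $-v_0$ is not a pole.

In each case, $F_1$ has no poles and vanishes at infinity. It is therefore zero. ∎

## E Proof of Theorem 4

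We use three classical inequalities (Borwein and Erdélyi, 1995). Let $r$ be a real polynomial of degree at most $d$, and write $\|r\|=\max_{[-1,1]}|r|$.

- **Remez:** $\|r\|\le(8/|H|)^d\sup_H|r|$ for any $H\subset[-1,1]$ of positive measure $|H|$.
- **Chebyshev:** the coefficient of $z^d$ has absolute value at most $2^d\|r\|$.
- **Bernstein:** $|r(z)|\le\big(|z|+\sqrt{|z|^2+1}\big)^d\|r\|$ for complex $z$. This is at most $3^d\|r\|$ when $|z|\le5/4$.

Put $\beta(s)=\psi_1(P_s)-\psi_2(P_s)$. Let $\epsilon$ be the least number such that $\{|\beta|\le\epsilon\}$ has area at least $\delta$ in $(0,1]^2$. Then $\{|\beta|<\epsilon\}$ has area at most $\delta$. It suffices to prove $|\psi_1(P_s)-\theta|\le\Lambda\epsilon$ at every $s$ with $\Delta>0$.

**Step 1: send $s_0$ to infinity.** Fix $s_1\in(0,1]$. As a function of $s_0$, $\beta$ has a common denominator made of at most $d$ of the following factors:

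- $s_0+P(A=0\mid W_k=w)$, for each $k$ and $w$;
- $s_0+P(A=0\mid M(0)=m,W_2=w)$, for each $m$ and $w$;
- $s_0+1+s_1$.

Each factor is at most $3$ on $[0,1]$. Since $\beta$ is bounded for positive $s_0$, its numerator has degree no larger than its denominator.

By Fubini's theorem, there is a set $H$ of values of $s_1$, of measure at least $\delta/2$, for which $\{s_0\in(0,1]:|\beta|\le\epsilon\}$ has measure at least $\delta/2$. For $s_1\in H$, the Remez and Chebyshev inequalities give
$$|\beta(\infty,s_1)|\le 3^d(16/\delta)^d\,2^d\epsilon=(96/\delta)^d\epsilon .$$

**Step 2: extend in $s_1$.** By (5),
$$\beta(\infty,z)=\frac{r(z)}{\prod_v(z+v)},$$
where $v$ runs over the distinct values of $e_1$ and $e_2$ under $P$, and $\deg r\le d$. The denominator is at most $2^d$ on $H$. The Remez inequality gives
$$\|r\|\le(3072/\delta^2)^d\epsilon .$$

**Step 3: isolate the poles of $\psi_1$.** Fix $s$ with $\Delta=\Delta(P_s)>0$, and note that $\Delta\le1/2$. Overrides divide distances between scores by $N\ge1$. So under $P$, each value $v$ of $e_1$ is at distance at least $\Delta$ from every value of $e_2$. Also $v+s_1\ge N\Delta\ge\Delta$.

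Let $U$ be the union of the discs of radius $\Delta/2$ around the points $-v$, for $v$ a value of $e_1$. By (4), (5) and the residue theorem,
$$R_{1,1}(s_1)=\frac1{2\pi i}\oint_{\partial U}\frac{\beta(\infty,z)}{s_1-z}\,dz .$$
The contour has length at most $d\pi\Delta$. On it, $|z|\le5/4$, $|s_1-z|\ge\Delta/2$, and every factor $|z+v|$ is at least $\Delta/2$. Bernstein's inequality therefore gives
$$|R_{1,1}(s_1)|\le d\,(6/\Delta)^d\|r\|.$$

Exchanging the arms gives the same final bound for $R_{1,0}$. Since $2d\le2^d$,
$$|\psi_1(P_s)-\theta|\le\Big(\frac{36864}{\delta^2\Delta}\Big)^d\epsilon\le\Lambda\epsilon .\qquad∎$$

## F Proof of Theorem 5

We may take all tables to be strictly positive. Let $Q_a$ be the law of the observed variables under $\operatorname{do}(A=a)$. Consider $\psi_1-\psi_2$ and the quantities
$$P(A=a\mid W=w)-P(t)/Q_a(t),\tag{7}$$
where $t$ ranges over the conditioning events of $\psi_2$ that include $A=a$. These are finitely many rational functions of the tables. Outside a null set, each vanishes only if it vanishes identically. Fix tables outside this set, and suppose $\psi_1=\psi_2\ne\theta$.

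Constant overrides change only the table of $A$, and they give
$$P_s=(P+s_0Q_0+s_1Q_1)/N.$$
Hence $\psi_1(P_s)=\psi_2(P_s)$ as rational functions of $s$. Since $\psi_1\ne\theta$, equation (2) shows that their reduced denominator has a factor $s_a+P(A=a\mid W=w)$, for some $a$ and $w$.

A denominator for $\psi_2(P_s)$ is a product of linear factors $P(t)+s_0Q_0(t)+s_1Q_1(t)$. By unique factorization, one of them is proportional to the factor above. If $t$ does not specify $A$, both $Q_0(t)$ and $Q_1(t)$ are positive, so it cannot be this one. Therefore the matching event specifies $A=a$, and (7) vanishes. It then vanishes for all tables.

Write $t=(a,l,m)$. Here $l$ gives the values of $L=T\cap C$, and $m$ gives those of the remaining variables. Permuting the states of any variable other than $A$ maps the set of tables onto itself. So the identity also holds after any such permutations are applied to $(w,l,m)$.

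Permuting only the variables in $m$ gives
$$P(a,l,m')=P(a\mid w)\,Q_a(l,m')\quad\text{for all }m'.$$
Sum over $m'$ and use $Q_a(l)=P(l)$. This yields $P(a\mid l)=P(a\mid w)$, along with all permuted versions of this identity.

Permutations of the variables in $W\setminus L$ change $w$ freely in those coordinates and leave $l$ fixed. So $P(a\mid W)$ depends only on $W\cap L$. By symmetry, the same is true of $P(a\mid L)$. Both therefore equal $P(a\mid W\cap L)$. ∎

## G Proof of Proposition 1

By Lemma 1, we need only consider pairs that agree stably. Pairs containing the IV functional are covered by Theorem 2(b).

Suppose the backdoor and frontdoor functionals agree stably. For each $l$, the difference
$$P_\gamma(A=1\mid Z=1,l)-P_\gamma(A=1\mid Z=0,l)$$
is a nonconstant analytic function of $\gamma$. For almost every $\gamma$, all these differences are nonzero. Fix such a $\gamma$, and regard the treatment after overrides as the treatment of a new causal law.

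Overriding again, at rates $r_a(L)$, is equivalent by (1) to a single override at rates $s_a+Nr_a$. These rates belong to the original family. So the two functionals agree stably for the new causal law, with $X$ now listing the indicators of $L$.

The score $P_\gamma(A=1\mid L)$ lies strictly between the two values of $P_\gamma(A=1\mid Z,L)$. Hence $\Omega=0$, and Theorem 1(a) shows that both functionals equal $\theta$ at $P_\gamma$. ∎
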